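# Limit Laws of the Minimum Density Power Divergence Estimator for the Generalized Pareto Distribution, On and Off the Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juárez and Schucany (2004) give a normal limit for the minimum density power divergence estimator (MDPDE) of the generalized Pareto distribution (GPD). They require a target shape $\xi_0<(1+\alpha)/(2+\alpha)$, where $\alpha>0$ is the tuning constant, and six integrability conditions. We find limit laws beyond both restrictions, for the global minimizer of the divergence over shapes at most one.

Suppose that the target is unique, has $\xi_0<1$ and a nonsingular Hessian, and that the true density is bounded near the origin and sufficiently Hölder continuous near the fitted end point, if there is one. Then the estimator is root-$n$ normal if and only if $\xi_0<2\alpha/(1+2\alpha)$ or the true density vanishes at that end point. If the density is positive there and $\xi_0>2\alpha/(1+2\alpha)$, the rate falls to $n^{1/(3-2p)}$, with $p=\alpha(1/\xi_0-1)$, and the limit is governed by fractional Brownian motion. For GPD shapes strictly between $2\alpha/(1+2\alpha)$ and $(1+\alpha)/(2+\alpha)$, an arbitrarily small fraction of smooth gross errors produces this slow rate, even for the shape estimator.

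For exact GPD samples with $(1+\alpha)/(2+\alpha)\le\xi_0<1$ we obtain the joint limit of shape and end point. The shape is root-$n$ normal. The end point passes through four regimes, the last with rate $n^{\xi_0}$ and a limit built from a Poisson process.

**Keywords:** End point estimation, fractional Brownian motion, gross errors, minimum distance, nonregular asymptotics.

## 1 Introduction

The GPD is the standard model for threshold excesses, and robust ways to fit it go back to Dupuis (1998) and Peng and Welsh (2002). Juárez and Schucany (2004), JS below, proposed the MDPDE of Basu, Harris, Hjort, and Jones (1998). Their main theorem asserts that some sequence of these estimators is consistent and root-$n$ normal, provided that $\xi_0<(1+\alpha)/(2+\alpha)$ and six integrals against the true density are finite. Juárez and Schucany (2006) give a version for general models. It requires a bounded weighted score, which for the GPD means $\xi_0<\alpha/(1+\alpha)$. Huet and Prosdocimi (2025) obtain a normal limit for the generalized extreme value family.

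To our knowledge two situations have remained open. The first is the one for which a robust estimator is designed. When the shape is positive the fitted density has a finite end point, and gross errors can put probability around it. The integrability conditions may then fail, however small the contamination. Theorem 1 gives the exact boundary of root-$n$ normality and the limit laws on and beyond it. The second situation is that of exact GPD samples with shape at or above the JS bound. Theorem 2 settles it for every shape below one.

Both results have relatives in other problems. The closest to Theorem 1 is due to Chernoyarov, Dachian, and Kutoyants (2018), who fit a signal with a cusp to a smooth signal in Gaussian white noise. The rate exponent and the standardized limit variable of Theorem 1(c) appear there, for a single location parameter and a known cusp exponent. Here the exponent is itself estimated, and the estimator of it inherits the slow rate. Our method belongs to the tradition of Kim and Pollard (1990), and Radchenko (2008) treats parameters with different rates in general. Theorem 2 is the counterpart of the nonregular likelihood theory of Smith (1985). Poisson limits at such end points are classical (Ibragimov and Has'minskii, 1981), and powers of normal variables occur as limits in $L^1$ estimation (Knight, 1998).

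Section 2 defines the estimator and states the results. Section 3 works out the case $\alpha=0.1$, and Section 4 concludes. The proofs are in three appendices.

## 2 Minimum Density Power Divergence Estimators

Fix $\alpha>0$. Let $X_1,\dots,X_n$ be independent with law $P$, distribution function $G$, and density $g$ on $[0,\infty)$. Write $P_n$ and $G_n$ for the empirical versions, $\mathbb G_n=\sqrt n(P_n-P)$, and $z_+^r=z^r1\{z>0\}$. The GPD density is

$$f_\theta(x)=\frac1\beta\Big(1-\frac{\xi x}{\beta}\Big)_+^{1/\xi-1},\qquad \theta=(\xi,\beta)\in\Theta=(-\infty,1]\times(0,\infty).$$

It is exponential for $\xi=0$ and uniform on $[0,\beta]$ for $\xi=1$. Put

$$m_\theta(x)=\frac{I(\theta)}{1+\alpha}-\frac{f_\theta^\alpha(x)}{\alpha},\qquad I(\theta)=\int f_\theta^{1+\alpha}\,dx=\frac{\beta^{-\alpha}}{1+\alpha-\alpha\xi},$$

and $M_n(\theta)=P_nm_\theta$, $M(\theta)=Pm_\theta$. Thus $(1+\alpha)M_n$ is the criterion of JS. The MDPDE $\hat\theta$ is any measurable global minimizer of $M_n$ over $\Theta$. The target $\theta_0$ minimizes $M$, and $f_0=f_{\theta_0}$. Shapes above one must be excluded, since $M_n$ is then unbounded below as the end point approaches the sample maximum.

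An observation beyond the fitted end point simply has $f_\theta^\alpha=0$. JS add the constraint $\xi\max X_i<\beta$, but a normal limit over their range requires dropping it. If $P$ has mass beyond the target end point, no estimator obeying the constraint is consistent. For an exact GPD with $\xi_0>1/2$, the maximum lies within $O_p(n^{-\xi_0})=o_p(n^{-1/2})$ of the end point, so the constraint rules out a nonsingular centered normal limit.

When $\xi_0\le0$ we use the coordinates $\eta=(\xi,\beta)$. When $\xi_0>0$ we use $\eta=(\xi,\tau)$, where $\tau=\beta/\xi$ is the end point, and we set

$$a=\frac1{\xi_0}-1,\quad p=\alpha a,\quad q=p+a,\quad A=\xi_0^{-1}\tau_0^{-1/\xi_0},\quad c_0=\frac{A^\alpha}{\alpha}.$$

Then $f_0(x)=A(\tau_0-x)_+^a$. Three shapes play a special role:

$$\xi_C=\frac{2\alpha}{1+2\alpha},\qquad \xi_J=\frac{1+\alpha}{2+\alpha},\qquad \xi_K=\frac{1+2\alpha}{2+2\alpha}.$$

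They correspond to $p=1/2$, $q=1$, and $2p+a=1$. Let $S=(S_1,S_2)^t$ be the score in $\eta$ at the target. Let $\psi=(\psi_1,\psi_2)^t=Sf_0^\alpha$, taken to be zero off the support of $f_0$.

### 2.1 Asymptotic Distribution

We use the following conditions.

**(A1)** The density $g$ is bounded near $0$, the minimizer $\theta_0$ of $M$ over $\Theta$ is unique, and $\xi_0<1$.

**(A2)** If $\xi_0>0$ and $p\le2$, then $g$ is bounded near $\tau_0$. If moreover $p\le1$, then $g$ is Hölder continuous near $\tau_0$ of some order $s\in(1-p,1]$.

**(A3)** The Hessian $J$ of $M$ at $\eta_0$ is nonsingular.

By Lemma 2, (A2) guarantees that the Hessian exists. This is so even when $p<1$ and $g(\tau_0)>0$, where the integral formula of JS for $J$ diverges. Put

$$\gamma=J_{12}/J_{11},\qquad J_*=J_{22}-\gamma^2J_{11}.$$

Let $W$ be standard normal, and let $B_H$ be two-sided fractional Brownian motion with $E\{B_H(v)-B_H(v')\}^2=|v-v'|^{2H}$. Define

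$$\zeta_H=\arg\max_v\{B_H(v)-v^2/2\},\qquad C_p^2=\int_{\mathbb R}\{(z+1)_+^p-z_+^p\}^2dz .$$

**Theorem 1.** *Under (A1) the MDPDE exists almost surely and is consistent. Suppose that (A2) and (A3) also hold.*

*(a) If $\xi_0<\xi_C$, or if $\xi_0\ge\xi_C$ and $g(\tau_0)=0$, then $K=\mathrm{Cov}_P(\psi)$ is finite and*

$$\sqrt n(\hat\eta-\eta_0)\rightsquigarrow N(0,J^{-1}KJ^{-1}).$$

*(b) If $\xi_0=\xi_C$ and $g(\tau_0)>0$, then*

$$\sqrt{\frac n{\log n}}\,(\hat\eta-\eta_0)\rightsquigarrow \frac{c_0}{J_*}\sqrt{\frac{g(\tau_0)}8}\;W\binom{-\gamma}{1}.$$

*(c) If $\xi_0>\xi_C$ and $g(\tau_0)>0$, then, with $H=p+1/2$,*

$$n^{1/(3-2p)}(\hat\eta-\eta_0)\rightsquigarrow\Big\{\frac{c_0C_p\sqrt{g(\tau_0)}}{J_*}\Big\}^{2/(3-2p)}\zeta_H\binom{-\gamma}{1}.$$

*The variable $\zeta_H$ is nondegenerate and is not normal.*

Theorem 1 places no upper bound on $\xi_0$ other than one, and it concerns every global minimizer. For an exact GPD with $\xi_0<\xi_J$ the conditions hold, with the usual $J=\int SS^tf_0^{1+\alpha}dx$ (see Lemma 5 for $\xi_0>0$), and part (a) is the conclusion of JS. Off the model, $K$ must be computed under $g$, as in Basu et al. (1998). In cases (b) and (c) the function $\psi_2$ is not square integrable, so the theorem of JS does not apply.

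### 2.2 Short Tails Under Model Conditions

Now let $g=f_0$ and $\xi_0\ge\xi_J$. The curvature $J_{22}$ is infinite, but $J_{11}$ and $J_{12}$ remain finite. Lemma 5 gives them in closed form.

For $w_0,w_1\ge0$ put $\mathcal B(w_0,w_1)=\int_{w_0}^{w_1}w^{\alpha-1}(w-w_0)\,dw\ge0$. When $q<1$ define

$$\kappa_\pm=A^{1+\alpha}\int_{\mathbb R}\mathcal B\big(z_+^a,(z\pm1)_+^a\big)\,dz\in(0,\infty),\qquad D(v)=\kappa_{\operatorname{sgn}v}|v|^{1+q}.$$

The minimizer of $D(v)-vw$ is

$$\Psi(w)=\operatorname{sgn}(w)\Big\{\frac{|w|}{(1+q)\kappa_{\operatorname{sgn}w}}\Big\}^{1/q}.$$

Let $Z\sim N(0,\mathrm{Var}_P\psi_1)$. When $\psi_2\in L^2(P)$, let $(Z,Y)$ be centered normal with the covariance matrix of $(\psi_1,\psi_2-\gamma\psi_1)$. Let $N$ be a Poisson process on $(0,\infty)$ with intensity $\mu(dz)=Az^a\,dz$, and take $N$ and $W$ independent of $Z$. When $2p+a<1$, the functions $k_v(z)=(z+v)_+^p-z_+^p$ lie in $L^2(\mu)$, and $\mathcal N$ denotes the continuous version of

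$$\mathcal N(v)=\int k_v\,d(N-\mu).$$

**Theorem 2.** *Let $g=f_0$ with $\xi_J\le\xi_0<1$, and put $\nu=\alpha(1-\xi_0)$. Then $\sqrt n(\hat\xi-\xi_0)\rightsquigarrow Z/J_{11}$, a centered normal variable with variance*

$$\xi_0^2\,\frac{(1+\nu)^6}{(1+\nu^2)^2}\left\{\frac{1+4\nu^2}{(1+2\nu)^3}-\frac{\nu^2}{(1+\nu)^4}\right\}.\tag{1}$$

*Jointly with this convergence:*

*(a) If $\xi_0=\xi_J$, then $\sqrt n\,(\log n)(\hat\tau-\tau_0)\rightsquigarrow 2Y/(a^2A^{1+\alpha})$.*

*(b) If $\xi_J<\xi_0<\xi_K$, then $n^{1/(2q)}(\hat\tau-\tau_0)\rightsquigarrow\Psi(Y)$.*

*(c) If $\xi_0=\xi_K$, then $(n/\log n)^{\xi_0}(\hat\tau-\tau_0)\rightsquigarrow\Psi\big(a\sqrt{\xi_0A^{1+2\alpha}}\,W\big)$.*

*(d) If $\xi_K<\xi_0<1$, then $n^{\xi_0}(\hat\tau-\tau_0)\rightsquigarrow\arg\min_v\{D(v)-c_0\mathcal N(v)\}$. This minimizer is almost surely unique.*

*None of these limits is almost surely zero, so the rates are exact.*

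In every case $\hat\beta-\beta_0=\tau_0(\hat\xi-\xi_0)+o_p(n^{-1/2})$. Hence $\xi_J$ is exactly the shape at which the limiting covariance of $(\hat\xi,\hat\beta)$ becomes singular. For $1/2<\xi_0<1$ the likelihood estimator of the end point has rate $n^{\xi_0}$ (Smith, 1985). The MDPDE matches that rate only when $\xi_0>\xi_K$.

### 2.3 The Effect of Gross Errors

The hypotheses of Theorem 1(c) hold arbitrarily close to the model.

**Corollary 1.** *Let $\alpha<1$, so that $\xi_C<\xi_J$. Let $f_*$ be a GPD density with shape $\xi_*\in(\xi_C,\xi_J)$ and end point $\tau_*$. Let $h$ be a bounded density on $[0,\infty)$ that is positive and Lipschitz near $\tau_*$. For every sufficiently small fixed $\epsilon>0$, the density $g=(1-\epsilon)f_*+\epsilon h$ satisfies the hypotheses of Theorem 1(c), and $\gamma>0$. Consequently $\hat\xi$ converges to its target at the exact rate $n^{1/(3-2p)}$, slower than $\sqrt n$, and its limit law is not normal.*

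## 3 Example

JS use $\alpha=0.1$. Then $\xi_C=1/6$, $\xi_J=11/21$, and $\xi_K=6/11$. Table 1 lists the rates for $\hat\tau$.

Table 1: Rates for the end point when $\alpha=0.1$. The last column assumes (A1)–(A3).

| Target shape | Exact GPD | $g(\tau_0)>0$ |
|---|---|---|
| $(0,1/6)$ | $\sqrt n$ | $\sqrt n$ |
| $1/6$ | $\sqrt n$ | $\sqrt{n/\log n}$ |
| $(1/6,11/21)$ | $\sqrt n$ | $n^{1/(3-2p)}$ |
| $11/21$ | $\sqrt n\log n$ | $n^{1/(3-2p)}$ |
| $(11/21,6/11)$ | $n^{1/(2q)}$ | $n^{1/(3-2p)}$ |
| $6/11$ | $(n/\log n)^{6/11}$ | $n^{1/(3-2p)}$ |
| $(6/11,1)$ | $n^{\xi_0}$ | $n^{1/(3-2p)}$ |

Take the shape $1/3$ from their simulations and add a small fraction $\epsilon$ of exponential observations. Corollary 1 applies. The rate exponent of $\hat\xi$ drops from $1/2$ to a value that tends to $5/13$ as $\epsilon\to0$.

## 4 Concluding Remarks

Efficiency at the model favors a small $\alpha$. Theorem 1 shows a cost of that choice for short tails. Under (A1)–(A3), if the data have positive density at the fitted end point, root-$n$ inference is available exactly when $\alpha>\xi_0/\{2(1-\xi_0)\}$.

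We have not treated the boundary shape $\xi_0=1$, densities other than the GPD that violate (A2), or thresholds that move with $n$.

## Appendix I: Consistency and Smoothness

Throughout, $C$ and $c$ denote positive constants that may change from line to line.

**Lemma 1.** *Under (A1), $\hat\theta$ exists almost surely and converges to $\theta_0$ in probability.*

*Proof.* Let $Q$ be a probability with $Q[0,x]\le Rx$ for all $x\ge0$. Every $f_\theta$ is nonincreasing, so Hölder's inequality gives, for $\delta>0$,

$$Qf_\theta^\alpha\le R\int_0^\delta f_\theta^\alpha\,dx+f_\theta^\alpha(\delta)\le R\,\delta^{1/(1+\alpha)}I(\theta)^{\alpha/(1+\alpha)}+f_\theta^\alpha(\delta).\tag{2}$$

Fix $r>0$ and suppose that $Qm_\theta\le-r$. Since $f_\theta^{1+\alpha}(1)\le I(\theta)$, taking $\delta=1$ confines $I(\theta)$ to a compact subset of $(0,\infty)$. For $\xi<0$ we have $f_\theta(\delta)\le1/(|\xi|\delta)$. As $Qf_\theta^\alpha\ge\alpha r$, taking $\delta$ small in (2) bounds $\xi$ from below. Hence $\{\theta:Qm_\theta\le-r\}$ lies in a compact subset of $\Theta$ that depends only on $R$ and $r$.

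For every $Q$ we have $\beta^\alpha Qm_{(0,\beta)}\to(1+\alpha)^{-2}-\alpha^{-1}<0$ as $\beta\to\infty$, so $\inf_\theta Qm_\theta<0$. Since $M_n$ is lower semicontinuous and all $X_i>0$, a minimizer exists.

By (A1), $G(x)\le Cx$. Daniels' identity $\Pr(\sup G_n/G>R)=1/R$, $R\ge1$, gives $\sup_xG_n(x)/x=O_p(1)$. Monotonicity of $f_\theta$ gives

$$|M_n(\theta)-M(\theta)|\le\alpha^{-1}\beta^{-\alpha}\sup_x|G_n(x)-G(x)|.$$

Thus $M_n(\theta_0)\to M(\theta_0)<0$, and with probability arbitrarily close to one $\hat\theta$ eventually lies in a fixed compact set. On that set $M_n\to M$ uniformly, and $M$ is continuous with a unique minimizer. ∎

**Lemma 2.** *(i) If $\xi_0<\alpha/(2+\alpha)$, then $m_\theta(x)$ is $C^2$ in $\theta$ near $\theta_0$, with first and second derivatives bounded uniformly in $x$.*

*(ii) If $\alpha/(2+\alpha)\le\xi_0<1$, that is, $0<p\le2$, and (A2) holds, then $M$ is $C^2$ near $\eta_0$.*

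*Neither part requires $\theta_0$ to minimize $M$.*

*Proof.* (i) Put $L=-\xi^{-1}\log(1-\xi x/\beta)$ and $w(l)=\int_0^le^{\xi l'}dl'\le le^{\xi_+l}$. Then

$$f_\theta^\alpha=\beta^{-\alpha}e^{-\alpha(1-\xi)L},\qquad \beta\,\partial_\beta L=-w(L),\qquad \partial_\xi L=\int_0^Lw(l)\,dl.$$

Near $\theta_0$, the derivatives of $f_\theta^\alpha$ of order at most two are therefore bounded by $C(1+L)^4\exp[\{2\xi_+-\alpha(1-\xi)\}L]$. The coefficient of $L$ is negative. So the derivatives are bounded, and they extend continuously by zero across the end point, where $L=\infty$.

(ii) It suffices to treat $F(r,\tau)=\int(\tau-x)_+^rg(x)\,dx$ near $(p,\tau_0)$. Use a smooth cutoff to write $g=g_1+g_2$, where $g_1$ is supported in a small neighborhood of $\tau_0$ and $g_2$ vanishes near $\tau_0$. The contribution of $g_2$ is smooth. With $R=2\tau_0$, the contribution $F_1$ of $g_1$ satisfies

$$\partial_\tau F_1=r\int_0^Rz^{r-1}g_1(\tau-z)\,dz.$$

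If $p>1$, then $\partial_\tau^2F_1=r(r-1)\int_0^Rz^{r-2}g_1(\tau-z)\,dz$. These convolutions of an integrable kernel with a bounded function are continuous in $(r,\tau)$. If $p\le1$, then

$$\partial_\tau^2F_1=r(r-1)\int_0^Rz^{r-2}\{g_1(\tau-z)-g_1(\tau)\}\,dz+rR^{r-1}g_1(\tau).$$

For smooth $g_1$ this is integration by parts. It extends to Hölder $g_1$ by mollification, because the integrand is dominated by $Cz^{r-2+s}$ and $r+s>1$. The same bound gives continuity. Derivatives in $r$ only introduce powers of $\log z$. ∎

## Appendix II: Local Behavior at the End Point

In this appendix $0<\xi_0<1$. We write $y=\tau_0-x$ and regard functions of $y$ as functions of $x\ge0$. We assume that, for some $b\ge0$,

$$g(\tau_0-y)\le C|y|^b\quad\text{near }y=0.$$

Put $d_t=(y+t)_+^p-y_+^p$, $\ell(\delta)=\log(1/\delta)$, and

$$\omega(\delta)=\begin{cases}\delta,&2p+b>1,\\ \delta\sqrt{\ell(\delta)},&2p+b=1,\\ \delta^{p+(1+b)/2},&2p+b<1.\end{cases}$$

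We often use the elementary inequality

$$|(z+h)_+^r-z_+^r|\le\min\{|h|^r,\ |h||z|^{r-1}\},\qquad 0<r\le1,\ z\ne0.\tag{3}$$

We also use Kolmogorov's criterion (Revuz and Yor, 1999, Theorems I.2.1 and XIII.1.8). Consider processes $V$ on $[-1,1]$ with $V(0)=0$ and $E\{V(v)-V(v')\}^2\le C|v-v'|^r$, where $C$ and $r>1$ are fixed. They have continuous versions, these form a tight family, and $E\sup|V|$ is uniformly bounded.

**Lemma 3.** *For small $\delta$, $E\sup_{|t|\le\delta}|\mathbb G_nd_t|\le C\omega(\delta)$. Let $\delta_n\to0$, $V_n(v)=\mathbb G_nd_{\delta_nv}/\omega(\delta_n)$, and $Z_n=\mathbb G_n\psi_1$. The following hold in the topology of uniform convergence on compact sets of $v$.*

*(i) If $2p+b>1$, then $V_n(v)=v\,\mathbb G_n(py_+^{p-1})+o_p(1)$.*

*(ii) If $2p+b=1$, $g(\tau_0-y)/y^b\to g_0$ as $y\downarrow0$, and $n\delta_n^{1+b}\to\infty$, then $(Z_n,V_n(v))\rightsquigarrow(Z,\,vp\sqrt{g_0}\,W)$.*

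*(iii) If $b=0$, $p<1/2$, $g$ is continuous at $\tau_0$, and $n\delta_n\to\infty$, then $V_n\rightsquigarrow C_p\sqrt{g(\tau_0)}\,B_{p+1/2}$.*

*(iv) If $g=f_0$, $b=a$, $2p+a<1$, and $\delta_n=n^{-\xi_0}$, then $(Z_n,V_n)\rightsquigarrow(Z,\mathcal N)$.*

*Proof.* We first show that, for $|v|,|v'|\le1$,

$$P(d_{\delta v}-d_{\delta v'})^2\le C\omega(\delta)^2|v-v'|^{1+\min(p,1)}.\tag{4}$$

For $p\ge1$ this follows from Lipschitz continuity. Let $p<1$ and $h=\delta|v-v'|$. The difference vanishes for $y<-2\delta$. On $|y|\le2\delta$, the product of the two bounds in (3) bounds its square by $h^{1+p}|y+\delta v'|^{p-1}$. This region contributes at most $Ch^{1+p}\delta^{p+b}=C\delta^{2p+b+1}|v-v'|^{1+p}$. The region $y>2\delta$ contributes at most $Ch^2P(y^{2p-2}1\{y>2\delta\})\le C\omega(\delta)^2|v-v'|^2$.

This proves (4). The maximal inequality and the tightness of $V_n$ on compact sets follow, so it remains to find the finite-dimensional limits. We write $\delta=\delta_n$.

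(i) By dominated convergence, using (3) when $p<1$, we have $d_{\delta v}/\delta\to vpy_+^{p-1}$ in $L^2(P)$.

(ii) Put $\phi_n=py^{p-1}1\{y>\delta\}$. The difference $d_{\delta v}-\delta v\phi_n$ is $O(\delta^p)$ on $|y|\le2(1+|v|)\delta$ and $O(\delta^2y^{p-2})$ for larger $y$. Its second moment is thus $O(\delta^2)$, and $V_n(v)=v\,\mathbb G_n\phi_n/\sqrt{\ell(\delta)}+o_p(1)$. Now $P\phi_n^2/\ell(\delta)\to p^2g_0$, while $P\phi_n$ and $P\phi_n|\psi_1|$ are bounded. Also $\sup\phi_n^2/n\le C/(n\delta^{1+b})\to0$. The Lindeberg theorem gives the joint limit.

(iii) Substitute $y=\delta z$. The part of the integral where $y$ is bounded away from zero is $O(\delta^{1-2p})$, and dominated convergence applies to the rest. Hence

$$\delta^{-2p-1}P(d_{\delta v}-d_{\delta v'})^2\to g(\tau_0)\int_{\mathbb R}(k_v-k_{v'})^2dz=g(\tau_0)C_p^2|v-v'|^{2p+1}.$$

Moreover $Pd_{\delta v}=O(\delta)=o(\omega(\delta))$ and $\sup|d_{\delta v}|/\{\sqrt n\,\omega(\delta)\}\le C/\sqrt{n\delta}\to0$. The Lindeberg theorem applies again.

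(iv) Here $n\delta^{1+a}=1$, so $V_n(v)=n(P_n-P)k_v(y/\delta)$. The variable $y/\delta$ has law $\mu/n$ on $(0,\tau_0/\delta)$. Let $k$ be a finite linear combination of the $k_v$, evaluated at $y/\delta$. Let $h=\lambda_0n^{-1/2}(\psi_1-P\psi_1)$ with $\lambda_0$ real. By (3), $P|k|=O(\delta^{1-p})$, so

$$n(P|k|)^2=O(\delta^{1-2p-a})\to0.$$

With $e(w)=e^{iw}-1-iw$, we have

$$e(k+h)=e(k)+e(h)+(e^{ik}-1)(e^{ih}-1).$$

After applying $nP$, the three terms tend to $\int e(k)\,d\mu$, to $-\lambda_0^2\mathrm{Var}_P(\psi_1)/2$, and to $0$; the last is $O(\sqrt nP|k|)$. The logarithm of $E\exp\{in(P_n-P)(k+h)\}$ equals

$$n\log\{1+iPk+Pe(k+h)\}-inPk=nPe(k+h)+o(1).$$

Its limit is that of a compensated Poisson integral plus an independent normal variable. ∎

Next we eliminate the shape. The two coordinates may converge at different rates, so the remainder must be small relative to the end point increment alone. Write

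$$M_n[u,t]=M_n(\xi_0+u,\tau_0+t),\qquad\Delta(t)=M(\xi_0,\tau_0+t)-M(\eta_0),\qquad\hat t=\hat\tau-\tau_0,$$

where the arguments of $M_n$ and $M$ are now $(\xi,\tau)$. We have $f_{(\xi_0,\tau_0+t)}^\alpha/\alpha=c_t(y+t)_+^p$ with $c_t$ smooth in $t$. If $c'$ is its derivative at zero, then

$$\psi_2=c_0py_+^{p-1}+c'y_+^p.$$

The function $\chi=c'y_+^p-\gamma\psi_1$ is bounded.

**Lemma 4.** *Assume (A1). The derivatives $J_{11}=\partial_\xi^2M(\eta_0)$ and $J_{12}=\partial_\tau\partial_\xi M(\eta_0)$ exist. Suppose that $J_{11}>0$ and that $\epsilon_n\to0$ sufficiently slowly. Then*

$$\hat\xi-\xi_0=n^{-1/2}Z_n/J_{11}-\gamma\hat t+o_p(n^{-1/2}+|\hat t|).\tag{5}$$

*With probability tending to one, $\hat t$ minimizes on $[-\epsilon_n,\epsilon_n]$ a function $\Pi_n$ that satisfies $\Pi_n(0)=0$ and, uniformly on that interval,*

$$\Pi_n(t)=\Delta(t)-\tfrac12\gamma^2J_{11}t^2-n^{-1/2}(c_0\mathbb G_nd_t+t\,\mathbb G_n\chi)+o_p(t^2+n^{-1/2}|t|).\tag{6}$$

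*Proof.* Near $\eta_0$, the functions $\partial_\xi m_\eta(x)$ and $\partial_\xi^2m_\eta(x)$ are bounded, and they are continuous in $\eta$ uniformly in $x$.

Fix $0<r<\min(p,1)$. Then $|\partial_\tau\partial_\xi m_\eta(x)|\le C\{1+(\tau-x)_+^{r-1}\}$. Integrating in $\tau$ and using (3) gives

$$|t|^{-1}\big|\partial_\xi m_{(\xi_0+u,\tau_0+t)}(x)-\partial_\xi m_{(\xi_0+u,\tau_0)}(x)\big|\le C(1+|y|^{r-1}).$$

The right side is $P$-integrable. For $y\ne0$ the signed quotient converges to $\partial_\tau\partial_\xi m_{\eta_0}(x)$ as $(u,t)\to0$. Thus $J_{11}$ and $J_{12}$ exist. Dominated convergence, Markov's inequality, and the law of large numbers give, uniformly on any deterministic shrinking neighborhood of $(0,0)$,

$$\partial_u^2M_n[u,t]=J_{11}+o_p(1),\qquad \partial_uM_n[u,t]-\partial_uM_n[u,0]=t\{J_{12}+o_p(1)\}.\tag{7}$$

Also $\partial_uM_n[0,0]=-n^{-1/2}Z_n$, since $\partial_\xi M(\eta_0)=0$.

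By Lemma 1 we may take $\epsilon_n$ with $\sqrt n\epsilon_n\to\infty$ and $\hat\eta-\eta_0=o_p(\epsilon_n)$. By (7), with probability tending to one, the following holds for all $|t|\le\epsilon_n$. The map $u\mapsto M_n[u,t]$ is strictly convex on $|u|\le(1+|\gamma|)\epsilon_n$, and its derivative changes sign there. Let $u_n(t)$ be its stationary point. Then (7) yields

$$u_n(0)=n^{-1/2}\{Z_n/J_{11}+o_p(1)\},\qquad u_n(t)-u_n(0)=-t\{\gamma+o_p(1)\}.$$

Since $\hat\xi-\xi_0=u_n(\hat t)$, this proves (5).

Define $\Pi_n(t)=M_n[u_n(t),t]-M_n[u_n(0),0]$, which $\hat t$ minimizes. Expanding about $u_n(t)$, and integrating the second relation in (7) over $u$, we obtain

$$M_n[u_n(t),t]-M_n[u_n(0),t]=-\tfrac12\gamma^2J_{11}t^2+o_p(t^2),$$

$$M_n[u_n(0),t]-M_n[u_n(0),0]=M_n[0,t]-M_n[0,0]+u_n(0)\,t\{J_{12}+o_p(1)\}.$$

Finally,

$$M_n[0,t]-M_n[0,0]=\Delta(t)-n^{-1/2}\{c_t\mathbb G_nd_t+(c_t-c_0)\mathbb G_ny_+^p\},$$

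and $\sup_{|t|\le\epsilon_n}|\mathbb G_nd_t|=o_p(1)$ by Lemma 3. Adding these expressions gives (6). ∎

**Lemma 5.** *Let $g=f_0$ and $\nu=\alpha(1-\xi_0)$. Then $J_{1j}=\int S_1S_jf_0^{1+\alpha}dx$ for $j=1,2$, and*

$$J_{11}=\frac{1+\nu^2}{\beta_0^\alpha\xi_0^2(1+\nu)^3},\qquad J_{12}=\frac1{\xi_0\beta_0^{1+\alpha}}\left\{\frac\nu{(1+\nu)^2}+\frac{\xi_0-\nu}{(1+\alpha)^2(1-\xi_0)}\right\}.$$

*The ratio $\mathrm{Var}_P(\psi_1)/J_{11}^2$ equals (1). As $t\to0$,*

$$\Delta(t)\sim\begin{cases}\frac12t^2\int S_2^2f_0^{1+\alpha}dx,&q>1,\\ \frac12a^2A^{1+\alpha}t^2\ell(|t|),&q=1,\\ D(t),&q<1.\end{cases}$$

*Proof.* We have $\partial_\xi M(\eta)=\alpha^{-1}\int(\partial_\xi f_\eta^\alpha)(f_\eta-f_0)\,dx$. As $\eta\to\eta_0$, the function $\alpha^{-1}\partial_\xi f_\eta^\alpha$ converges uniformly to $\psi_1$. In the $j$th coordinate, $f_\eta$ has $L^1$ derivative $S_jf_0$. This gives the integrals for $J_{1j}$.

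The variable $L=-\xi_0^{-1}\log(1-X_1/\tau_0)$ is standard exponential, and

$$S_1=\frac{L-1}{\xi_0},\qquad S_2=\frac{ae^{\xi_0L}-1/\xi_0}{\tau_0},\qquad f_0^\alpha=\beta_0^{-\alpha}e^{-\nu L}.$$

The closed forms follow from

$$E(L-1)e^{-rL}=-\frac r{(1+r)^2},\qquad E(L-1)^2e^{-rL}=\frac{1+r^2}{(1+r)^3},\qquad r>-1.$$

Let $f_t=A(1+t/\tau_0)^{-1/\xi_0}(y+t)_+^a$ be the density with parameter $(\xi_0,\tau_0+t)$. Then $\Delta(t)=\int\mathcal B(f_0,f_t)\,dx$. The function $\mathcal B$ is homogeneous of degree $1+\alpha$, and $\mathcal B(1,1+w)=w^2/2+O(|w|^3)$ on compact subsets of $w>-1$.

The region $y\le2|t|$ contributes $O(|t|^{1+q})$. For $2|t|<y\le\tau_0$ we have $f_t/f_0=1+tS_2+O(t^2/y^2)$, with $S_2=a/y-1/\beta_0$. Hence

$$\mathcal B(f_0,f_t)=\tfrac12t^2S_2^2f_0^{1+\alpha}+O(|t|^3y^{q-3}).$$

Integration proves the first two cases. For $q<1$, the substitution $y=|t|z$ gives

$$\Delta(t)=A^{1+\alpha}|t|^{1+q}\int_{-1}^{\tau_0/|t|}\mathcal B\big(z_+^a,(1+t/\tau_0)^{-1/\xi_0}(z+\operatorname{sgn}t)_+^a\big)\,dz.$$

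The integrand is bounded for $z\le2$ and is at most $Cz^{q-2}$ for $z>2$. Dominated convergence finishes the proof. ∎

**Lemma 6.** *Let $1/2<H<1$, and for the second process below let $2p+a<1$. Almost surely, each of $v^2/2-B_H(v)$ and $D(v)-c_0\mathcal N(v)$ tends to infinity as $|v|\to\infty$ and has a unique minimizer. Neither minimizer is almost surely zero, and $\zeta_H$ is nondegenerate and not normal.*

*Proof.* Self-similarity gives $E\sup_{|v|\le R}|B_H(v)|=CR^H$. The computation leading to (4), with $\mu$ in place of $P$, gives a continuous version of $\mathcal N$ and the bound $E\sup_{|v|\le R}|\mathcal N(v)|\le CR^{p+(1+a)/2}$. Since $H<2$ and $p+(1+a)/2<1+q$, the Borel–Cantelli lemma along $R=2^j$ shows that both processes tend to infinity.

A continuous Gaussian process on $\mathbb R$ with nondegenerate increments almost surely does not attain its supremum at two points (Kim and Pollard, 1990, Lemma 2.6). This gives uniqueness for the first process.

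For the second we use the familiar monotonicity of minimizers under a perturbation with monotone differences. It suffices to prove uniqueness on $[-R,R]$ for each integer $R$. Choose disjoint intervals $I_1,I_2,\ldots\subset(R,\infty)$ with $\mu(I_j)=1$. Almost surely, one of them contains exactly one point of $N$.

Fix $j$, and condition on $N(I_j)=1$ and on $N$ outside $I_j$. The point $z\in I_j$ then has a density, and the process has the form $F(v)-c_0k_v(z)$ with $F$ fixed and continuous. Let $v$ be a minimizer for $z$, and $v'$ a minimizer for $z'>z$. Adding the two optimality inequalities gives

$$k_{v'}(z)-k_v(z)\le k_{v'}(z')-k_v(z').$$

If $v'>v$, then $(z+v')^p-(z+v)^p$ is strictly decreasing in $z$, because $p<1$. Hence $v'\le v$. The open intervals between the least and greatest minimizers are therefore disjoint for different $z$, so only countably many are nonempty. The conditional probability of a tie is zero.

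Both $B_H(1)$ and $\mathcal N(1)$ are unbounded above. So each process is negative at $v=1$ with positive probability, and its minimizer is then nonzero. As $\zeta_H$ is symmetric, it is nondegenerate. Finally, by self-similarity and the Borell inequality for Gaussian suprema,

$$\Pr(R<|\zeta_H|\le2R)\le\Pr\Big(\sup_{|v|\le2}B_H(v)\ge R^{2-H}/2\Big)\le C\exp(-cR^{4-2H}).$$

Since $4-2H>2$, the tails of $\zeta_H$ are lighter than those of any nondegenerate normal law. ∎

## Appendix III: Proofs of the Main Results

**Proof of Theorems 1 and 2.** Existence and consistency are given by Lemma 1. Under model conditions (A1) holds, since $M(\theta)-M(\theta_0)=\int\mathcal B(f_0,f_\theta)\,dx>0$ for $\theta\ne\theta_0$.

If $\xi_0<\alpha/(2+\alpha)$, then Theorem 1(a) follows from Lemma 2(i) by Taylor expansion of $\nabla M_n(\hat\eta)=0$, since $\nabla M_n(\eta_0)=-n^{-1/2}\mathbb G_n\psi$.

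In all other cases Appendix II applies. In Theorem 1 take $b=0$, except that $b=s$ when $p\le1/2$ and $g(\tau_0)=0$. Then $2p+b>1$ throughout part (a), so $K$ is finite. In Theorem 2 take $b=a$. Put $\Lambda(t)=\Delta(t)-\gamma^2J_{11}t^2/2$.

In Theorem 1 the matrix $J$ is positive definite, being a nonsingular Hessian at a minimum, and $\Lambda(t)\sim J_*t^2/2$. In Theorem 2, Lemma 5 gives $J_{11}>0$ and $\Lambda(t)\sim\Delta(t)$. So in every case $\Lambda(t)\ge c\lambda(|t|)$ for small $t$, with $\lambda$ as in Table 2. Direct substitution shows that $\omega(\delta_n)/\{\sqrt n\,\lambda(\delta_n)\}$ converges to the number $\rho$ in the table.

Table 2: Scales and limit criteria. Here $\ell=\ell(\delta)$.

| Case | $\lambda(\delta)$ | $\omega(\delta)$ | $\delta_n$ | $\rho$ | Limit criterion |
|---|---|---|---|---|---|
| 1(a) | $\delta^2$ | $\delta$ | $n^{-1/2}$ | $1$ | $\frac12J_*v^2-vY$ |
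| 1(b) | $\delta^2$ | $\delta\sqrt\ell$ | $\sqrt{\log n/n}$ | $2^{-1/2}$ | $\frac12J_*v^2-c_0\sqrt{g(\tau_0)/8}\,vW$ |
| 1(c) | $\delta^2$ | $\delta^{p+1/2}$ | $n^{-1/(3-2p)}$ | $1$ | $\frac12J_*v^2-c_0C_p\sqrt{g(\tau_0)}B_H(v)$ |
| 2(a) | $\delta^2\ell$ | $\delta$ | $n^{-1/2}/\log n$ | $2$ | $\frac12a^2A^{1+\alpha}v^2-2vY$ |
| 2(b) | $\delta^{1+q}$ | $\delta$ | $n^{-1/(2q)}$ | $1$ | $D(v)-vY$ |
| 2(c) | $\delta^{1+q}$ | $\delta\sqrt\ell$ | $(\log n/n)^{\xi_0}$ | $\sqrt{\xi_0}$ | $D(v)-a\sqrt{\xi_0A^{1+2\alpha}}\,vW$ |
| 2(d) | $\delta^{1+q}$ | $\delta^{p+(1+a)/2}$ | $n^{-\xi_0}$ | $1$ | $D(v)-c_0\mathcal N(v)$ |

*Rate.* Choose $\epsilon_n$ in Lemma 4 with $\epsilon_n/\delta_n\to\infty$. For small $\delta$, every row has $\lambda(\delta)\ge\delta^2$ and $\omega(\delta)\ge\delta$, and $\delta^{1/2}\omega(\delta)/\lambda(\delta)$ is decreasing. (In rows 2(b) and 2(c), $2q>2p+a\ge1$.)

By (6), outside an event of arbitrarily small probability there is a constant $R$ such that, for large $n$,

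$$\Pi_n(t)\ge c\lambda(|t|)-n^{-1/2}(c_0|\mathbb G_nd_t|+R|t|),\qquad|t|\le\epsilon_n.$$

We also have $\Pi_n(\hat t)\le0$. By Lemma 3 and Markov's inequality, the probability that these hold together with $2^j\delta_n<|\hat t|\le\min(2^{j+1}\delta_n,\epsilon_n)$ is at most

$$C(1+R)\frac{\omega(2^j\delta_n)}{\sqrt n\,\lambda(2^j\delta_n)}\le C(1+R)2^{-j/2},\qquad j\ge0.$$

Summing over large $j$ gives $\hat t=O_p(\delta_n)$.

*Limit.* Put $t=\delta_nv$ in (6) and divide by $\lambda(\delta_n)$. Uniformly on compact sets,

$$\frac{\Pi_n(\delta_nv)}{\lambda(\delta_n)}=\frac{\Lambda(\delta_nv)}{\lambda(\delta_n)}-\rho\Big\{c_0V_n(v)+\frac{\delta_n}{\omega(\delta_n)}\,v\,\mathbb G_n\chi\Big\}+o_p(1).$$

If $\omega(\delta)=\delta$, Lemma 3(i) shows that the braces equal $v\,\mathbb G_n(\psi_2-\gamma\psi_1)+o_p(1)$. Otherwise the term in $\chi$ vanishes, and parts (ii)–(iv) of Lemma 3 apply. In row 1(b) we have $g_0=g(\tau_0)$ and $p=1/2$. In row 2(c) we have $g_0=A$, $c_0p=aA^\alpha$, and $n\delta_n^{1+a}=\log n$. This gives the last column of Table 2. The convergence is joint with $Z_n\rightsquigarrow Z$ in row 1(a) and in all rows of Theorem 2.

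Each limit criterion is continuous and has an almost surely unique minimizer, by strict convexity or by Lemma 6. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) says that locally uniform weak convergence to such a process carries over to tight sequences of minimizers. Hence $\hat t/\delta_n$ converges to the minimizer of the limit criterion. For joint convergence with $Z_n$, apply the same theorem after adding $(w-Z_n)^2$ to the criterion and minimizing over $(v,w)$.

*Conclusion.* In row 1(a), equation (5) shows that $\sqrt n(\hat\eta-\eta_0)$ converges to

$$\big(Z/J_{11}-\gamma Y/J_*,\ Y/J_*\big)^t=J^{-1}(Z,\ Y+\gamma Z)^t,$$

and $(Z,Y+\gamma Z)$ has covariance matrix $K$.

In rows 1(b) and 1(c) we have $n^{-1/2}=o(\delta_n)$, so (5) gives $\hat\xi-\xi_0=-\gamma\hat t+o_p(\delta_n)$. By self-similarity, the minimizer of $J_*v^2/2-\sigma B_H(v)$ has the law of $(\sigma/J_*)^{1/(2-H)}\zeta_H$. This completes Theorem 1.

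In the remaining rows $\delta_n=o(n^{-1/2})$, so (5) gives $\sqrt n(\hat\xi-\xi_0)=Z_n/J_{11}+o_p(1)$. Lemma 5 supplies the variance (1). In rows 2(a) and 2(b) the variable $Y$ is nondegenerate, because $\psi_2$ is unbounded and $\psi_1$ is bounded. Together with Lemma 6, this completes Theorem 2. ∎

**Proof of Corollary 1.** Let $M^*$ and $M^h$ be the population criteria for $f_*$ and $h$. The criterion for $g$ is $M^\epsilon=(1-\epsilon)M^*+\epsilon M^h$. Attach a star to quantities computed at $f_*$.

Near $\tau_*$, both densities are Hölder continuous of order $\min(a_*,1)$. This exceeds $1-p_*$ because $q_*>1$. By Lemma 2, $M^*$ and $M^h$ are $C^2$ near $\eta_*$.

By Lemma 5, the Hessian of $M^*$ at $\eta_*$ is $\int SS^tf_*^{1+\alpha}dx$. It is positive definite, since $S_1$ and $S_2$ are linearly independent. Its off-diagonal entry is positive, since $\nu_*/\xi_*=p_*<1/2$. Both properties persist for the Hessian of $M^\epsilon$, throughout a fixed ball about $\eta_*$, when $\epsilon$ is small.

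By the first part of the proof of Lemma 1, the minimizers of $M^\epsilon$ exist and lie in a fixed compact set for small $\epsilon$. On that set $M^\epsilon\to M^*$ uniformly, so the minimizers tend to $\eta_*$. Once they lie inside the ball, strict convexity makes the minimizer $\eta_0$ unique.

Thus, for small $\epsilon>0$, conditions (A1)–(A3) hold, $\xi_0>\xi_C$, $g(\tau_0)\ge\epsilon h(\tau_0)>0$, and $\gamma>0$. Theorem 1(c) applies. ∎
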